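# ALMOST EVERYWHERE CONVERGENCE AND DIVERGENCE OF BEST ENTROPY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar x$ be a density with respect to an arbitrary finite Borel measure $\mu$ on a compact interval or on the circle. Let $x_n$ be its best Boltzmann–Shannon entropy estimate from the algebraic or trigonometric moments of degree at most $n$. It is proved that if $\bar x$ has finite entropy, then $x_n\to\bar x$ at Lebesgue-almost every point where the measure $\bar x\,d\mu$ has positive derivative. No smoothness, lower bound or Szegő condition is required, and the support is unrestricted. The entropy hypothesis cannot simply be omitted: for arc length on the circle and a residual set of integrable densities, $\liminf x_n=0$ and $\limsup x_n=\infty$ almost everywhere.

**Key words.** moment problem, entropy, duality gap, almost everywhere convergence, Carleson's theorem, Herglotz function

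**AMS subject classifications.** primary 42A20, 44A60; secondary 41A10, 90C25, 94A17

## 1. Introduction

Let $S$ be the unit circle $\mathbb T$ or the interval $[0,1]$. Let $\mathcal T_n$ denote, respectively, the real trigonometric or algebraic polynomials of degree at most $n$. Fix a finite Borel measure $\mu$ on $S$, and write $\mu'$ for the density of its absolutely continuous part. The *best entropy estimate* $x_n$ of a density $0\le\bar x\in L_1(\mu)$ is the solution of

$$
(\mathrm P_n)\qquad
\begin{cases}
\text{minimize} & I(x):=\int x\log x\,d\mu\\
\text{subject to} & \int (x-\bar x)p\,d\mu=0\quad\text{for all }p\in\mathcal T_n,\\
&0\le x\in L_1(\mu).
\end{cases}
$$

Weak forms of the convergence $x_n\to\bar x$ were established in [16] and [5]. Borwein and Lewis [4] then proved convergence in $L_1$ norm under the single hypothesis $I(\bar x)<\infty$. To control the values of $x_n$ at individual points they assumed much more: $\mu$ is Lebesgue measure, and $\bar x$ is smooth and strictly positive. The related bounds of Barron and Sheu [1] require Sobolev regularity of $\log\bar x$. Our purpose is to find out what finite entropy alone implies about these values.

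We obtain two results. The first (Theorem 6.3) is that, for every $\mu$,

$$I(\bar x)<\infty\quad\Longrightarrow\quad x_n\to\bar x\ \text{ Lebesgue-almost everywhere on }\{\bar x\mu'>0\}.$$

Thus when $\mu$ is absolutely continuous, the estimates converge almost surely under the distribution being estimated. The density may, for example, be the indicator of a Cantor set of positive measure. The estimates also tend to zero almost everywhere outside the support of $\bar x\mu$. We make no claim at zeros of $\bar x$ inside that support. The second result (Theorem 7.2) is that for arc length on $\mathbb T$ and a generic $0\le\bar x\in L_1$, the estimates oscillate between $0$ and $\infty$ almost everywhere.

With a quadratic objective and no sign constraint, the corresponding estimates for arc length are Fourier partial sums. Our results are therefore counterparts of the theorems of Carleson [7] and Kolmogorov [13]. (See [18] for a recent announcement of the former in $L\log L$, and [15] for a category version of the latter.) With Burg's entropy the question becomes a form of the nonlinear Carleson problem [17], [19], [9], which is posed under the Szegő condition; [3] surveys its status. We use none of these convergence theorems.

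The absence of a Szegő condition is the main difficulty. Where $\bar x\mu$ has gaps, the polynomial $\log x_n$ can be exponentially large, and elsewhere it need not oscillate at frequency $n$. We therefore extract substitutes for the usual Fourier quantities from the optimization problem itself. In § 2 we localize $(\mathrm P_n)$ and its dual by a Poisson kernel. This opens a duality gap, which is subharmonic and plays the part of a squared local Fourier coefficient. In § 3 we show that differences of stationary points generate analytic functions with values in a narrow sector. This leads in § 4 to an intrinsic distance between degrees. In § 5 a supermartingale argument shows that, up to this distance, few degrees ever have a large gap. Convergence follows in § 6. Section 7, on divergence, can be read independently.

The overall plan of sorting frequencies by size and controlling a few representatives at each size is that of [7], [11], and [14]. Poisson-localized entropy was used for orthogonal polynomials by Bessonov and Denisov [2]. The sector inequality is close in spirit to the value distribution theory of [6] and [20]. Standard facts on analytic functions may be found in [12].

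## 2. Localized duality

Until Theorem 6.3 we suppose that $S=\mathbb T$, that $I(\bar x)<\infty$, and that $\bar x\mu$ has infinite support. Degrees are at least $1$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide absolute constants.

Let $dt$ be normalized arc length, $P_z(t):=(1-|z|^2)/|t-z|^2$, and $d\omega_z:=P_z\,dt$. Two points of the disc are *$R$-close* if the ratio of their Poisson kernels lies in $[1/R,R]$. We regard members of $\mathcal T_n$ as Laurent polynomials. For a real measure $\gamma$ and a real function $f$, put

$$\mathcal H[\gamma](z):=\int\frac{t+z}{t-z}\,d\gamma(t),\qquad \|f\|_z:=\int P_z|f|\,d\mu,\qquad [f]_z:=\|f\|_z+|\mathcal H[f\mu](z)|.$$

Since $|\mathcal H[f\mu]'(z)|\le2\|f\|_z/(1-|z|^2)$, the norms $[\,\cdot\,]_z$ at $O(1)$-close points are comparable. Kolmogorov's weak-type inequality, in conformally invariant form, reads

$$\omega_z\{|\mathcal H[\gamma]-i\operatorname{Im}\mathcal H[\gamma](z)|>r\}\lesssim r^{-1}\int P_z\,d|\gamma|. \tag{1}$$

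Let $k(u,v):=u\log(u/v)-u+v$. From [4, Lemma 2.2(a)] and the Cauchy–Schwarz inequality,

$$\|u-v\|_z^2\le\big(\tfrac23\|u\|_z+\tfrac43\|v\|_z\big)\int P_z\,k(u,v)\,d\mu. \tag{2}$$

Young's inequality gives, for real $q$ and $v\ge0$,

$$e^q+\bar x|q|\lesssim k(\bar x,e^q)+k(\bar x,1)+1,\qquad q^+v\le k(v,1)+e^q. \tag{3}$$

Let $\mathcal F_n$ be the set of densities $v$ of finite entropy such that $(v-\bar x)\mu$ annihilates $\mathcal T_{n-1}$, and let

$$\mathcal S_n:=\{q\in\mathcal T_n\mid e^q\in\mathcal F_n\}.$$

Write $h[v]:=\mathcal H[(v-\bar x)\mu]$ and $h_q:=h[e^q]$. The localized primal and dual objectives, and their values, are

$$I_z(v):=\int P_z\,k(v,1)\,d\mu,\qquad V_n(z):=\inf_{\mathcal F_n}I_z,$$

$$L_z(q):=\int P_z\,k(\bar x,e^q)\,d\mu,\qquad E_n(z):=\inf_{\mathcal T_n}L_z.$$

By (3), $L_z$ is coercive on $\mathcal T_n$. Both values lie between $0$ and $I_z(\bar x)=L_z(0)$. As infima of nonnegative harmonic functions of $z$, they are continuous and superharmonic, and they obey Harnack's inequality. For $m\le n$ the *duality gaps*

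$$\Gamma_{m,n}(z):=I_z(\bar x)-E_m(z)-V_n(z),\qquad \Gamma_n:=\Gamma_{n,n},$$

are therefore subharmonic. For $a\le n\le b$ they satisfy

$$\Gamma_{a,n}+\Gamma_{n,b}=\Gamma_{a,b}+\Gamma_n. \tag{4}$$

Part (b) of the next lemma localizes the Pythagorean identity of [8].

**LEMMA 2.1.** (a) *For $p\in\mathcal T_n$ and a real measure $\gamma$, the function $p\mathcal H[\gamma]-\mathcal H[p\gamma]$ is a Laurent polynomial which is imaginary on $\mathbb T$. It is constant if $\gamma$ annihilates $\mathcal T_{n-1}$.*

(b) *For $q\in\mathcal T_n$, $v\in\mathcal F_n$, and $z\neq0$,*

$$L_z(q)+I_z(v)-I_z(\bar x)=\int P_z\,k(v,e^q)\,d\mu+\operatorname{Re}\big(q(z)h[v](z)\big). \tag{5}$$

*Proof.* The function in (a) is $\int\frac{t+z}{t-z}(p(z)-p(t))\,d\gamma(t)$. The integrand is a Laurent polynomial of degree at most $n$ in each variable, and it is imaginary when $|z|=|t|=1$. Its coefficients of $t^{\pm n}$ do not depend on $z$. This proves (a). It follows that the last term of (5) equals $\int P_z\,q(v-\bar x)\,d\mu$, and the integrands on the two sides then agree. □

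**LEMMA 2.2.** *Fix $z\ne0$. The map $q\mapsto q(z)$ is a homeomorphism of $\mathcal S_n$ onto $\mathbb C$, and each $q\in\mathcal S_n$ minimizes $L_z$ among members of $\mathcal T_n$ with the same value at $z$. The map $q\mapsto h_q(z)$ is a homeomorphism of $\mathcal S_n$ onto an open convex set containing $0$.*

*Define $q^\circ=q^\circ_{n,z}$ and $q^*=q^*_{n,z}$ in $\mathcal S_n$ by $h_{q^\circ}(z)=0$ and $q^*(z)=0$. Then $q^\circ$ attains $E_n(z)$, the density $e^{q^*}$ attains $V_n(z)$, and*

$$\Gamma_n(z)=\int P_z\,k(e^{q^\circ},e^{q^*})\,d\mu\le L_z(q^*)\le I_z(\bar x). \tag{6}$$

*Moreover,*

$$D_z(q)^2:=\int P_z\,k(e^q,e^{q^\circ})\,d\mu+|h_q(z)|^2$$

*is a convex function of the coordinate $h_q(z)$.*

*Proof.* A polynomial $p\in\mathcal T_n$ vanishes at $z$ exactly when $P_zp\in\mathcal T_{n-1}$. Hence evaluation at $z$ maps $\mathcal T_n$ onto $\mathbb C$. Also, the optimality condition for $\Lambda(a):=\min\{L_z(q)\mid q\in\mathcal T_n,\ q(z)=a\}$ is precisely $q\in\mathcal S_n$.

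Like $L_z$, the function $\Lambda$ is smooth and coercive with positive definite Hessian. By Lemma 2.1(a), $d\Lambda=\operatorname{Re}(h_q(z)\,da)$. Its gradient is a homeomorphism onto the interior of the domain of the conjugate $\Lambda^*$ [21, Theorem 26.5], and $q^\circ$ is the unconstrained minimizer.

Taking $q=q^*$ in (5) shows that $V_n(z)=I_z(e^{q^*})=I_z(\bar x)-L_z(q^*)$. Thus $\Gamma_n(z)=L_z(q^*)-L_z(q^\circ)$. Now (6) follows from (5) with $v=e^{q^\circ}$, and from $L_z(q^*)\le L_z(0)$. Finally, (5) with $v=e^q$ shows that the integral in $D_z(q)^2$ equals $\Lambda^*(h)-\operatorname{Re}(q^\circ(z)h)+E_n(z)$, where $h=h_q(z)$. □

The quantity $D_z(q)$ is continuous in $(z,q)$, and the degree to which it refers will always be clear. We put

$$\delta_z(q,\tilde q):=[e^q-e^{\tilde q}]_z,\qquad X_n(z,\kappa):=\{q\in\mathcal S_n\mid D_z(q)\le\kappa\}.$$

Let $\varphi_z$ be an automorphism of the disc with $\varphi_z(0)=z$.

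**LEMMA 2.3.** *Let $u\in\mathcal T_n$, $v\in\mathcal F_n$, and $f:=u\,h[v]$. Suppose that $\|1\|_z$, $I_z(\bar x)$, $L_z(u)$, $I_z(v)$, and $|f(z)|$ are at most $M$, where $M\ge1$. Then $f$ is analytic in the disc, and for $r<1$,*

$$|f(\varphi_z(rt))|\lesssim\frac M{1-r},\qquad\int\log^+|f(\varphi_z(rt))|\,dt\le\log M+O(1).$$

*Proof.* By (3), $\|u\bar x\|_z+\|u^+v\|_z\lesssim M$. Since $\int P_z\,u(v-\bar x)\,d\mu=\operatorname{Re}f(z)$, also $\|u^-v\|_z\lesssim M$. By Lemma 2.1(a), $f\circ\varphi_z$ is thus a constant of size $O(M)$ plus the transform $\mathcal H$ of a measure of variation $O(M)$. This gives the first bound. The second follows from (1), applied to dilations. □

**LEMMA 2.4.** *We have $x_n=e^{q_n}$ with $q_n\in\mathcal S_n$. Furthermore, $E_n(0)\to0$, and $\sum_nD_z(q_n)^2<\infty$ for each $z\ne0$.*

*Proof.* Let $q_n$ minimize $L_0$ on $\mathcal T_n$. Then $e^{q_n}$ is feasible for $(\mathrm P_n)$, and $I(v)-I(e^{q_n})=\int k(v,e^{q_n})\,d\mu$ for every feasible $v$. Hence $x_n=e^{q_n}$ and $E_n(0)=I(\bar x)-I(x_n)$. This tends to zero because the values of $(\mathrm P_n)$ increase to $I(\bar x)$ [4, Corollary 3.3].

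Let $\vartheta:=\min P_z$ and $\psi:=\vartheta/P_z$, so that $\psi\in\mathcal T_1$ and $0\le\psi\le1$. Test $E_{n+1}(z)$ with $(1-\psi)q^\circ+\psi q_n$. Pointwise convexity gives

$$E_n(z)-E_{n+1}(z)\ge\vartheta\big(L_0(q^\circ)-L_0(q_n)\big)=\vartheta\int k(x_n,e^{q^\circ})\,d\mu.$$

So the integrals in $D_z(q_n)^2$ are summable. The numbers $h_{q_n}(z)$ decay geometrically, since the Taylor coefficients of $h_{q_n}$ are uniformly bounded and vanish through order $n$. □

## 3. A sector inequality

We use three small parameters. First $\eta$ is fixed sufficiently small, then $\beta$ sufficiently small in terms of $\eta$. Finally, $\epsilon$ is any number sufficiently small in terms of both. Constants hidden by $\lesssim$, $\asymp$, and $O(\cdot)$ are independent of all three. Constants written $C$ may depend on $\eta$ and $\beta$, but on nothing else.

Call $z\ne0$ *good* if

$$\int P_z\,|d\mu-dt|\le\epsilon,\qquad I_z(\bar x)\le\epsilon^2.$$

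Call $q\in\mathcal S_n$ *regular* at $z$ if $\|e^q-\bar x\|_z\le\beta$, and *tame* at $z$ if in addition $|h_q(z)|\le1$. At a good point, (2) and (6) show that $\bar x$, $e^{q^\circ}$, and $e^{q^*}$ are within $O(\epsilon)$ of $1$ in $\|\cdot\|_z$. In particular, $q^\circ$ and $q^*$ are regular.

**LEMMA 3.1.** *For distinct $q,\tilde q\in\mathcal S_n$ put $p:=q-\tilde q$, $h:=h_q-h_{\tilde q}$, and $\Psi_{q,\tilde q}:=2ph-h^2$. If both are regular at a good point $z$, then at that point*

(a) $|\arg\Psi_{q,\tilde q}|\le\eta$;

(b) $|\Psi_{q,\tilde q}|\asymp|ph|+|h|^2\asymp\delta_z(q,\tilde q)^2$;

(c) $\min(|p|,|h|)\lesssim\|e^q-e^{\tilde q}\|_z$.

*Proof.* Let $W:=\frac{e^q-e^{\tilde q}}{q-\tilde q}\,\mu$. The quotient lies between $e^q$ and $e^{\tilde q}$, so $\int P_z|dW-dt|\lesssim\beta$. We have $h=\mathcal H[pW]$. By Lemma 2.1(a), $F:=ph$ is analytic in the disc, and $\operatorname{Re}F(\zeta)=\int P_\zeta\,p^2dW>0$. Thus $p$ has no zeros there, and

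$$Q:=\mathcal H[W]-h/p$$

is analytic. By the same lemma, $Q$ is rational and is imaginary on $\mathbb T$. Expanding the square shows that

$$\operatorname{Re}Q(\zeta)=\int P_\zeta(t)\,|1-p(t)/p(\zeta)|^2\,dW(t)\ge0.$$

Put

$$c:=1+i\operatorname{Im}\mathcal H[W](z),\qquad r:=\mathcal H[W]-c,\qquad K:=\bar c+Q,\qquad\Phi:=FK.$$

Then $\operatorname{Re}K\ge1$, so $\Phi$ has an analytic logarithm with $|\arg\Phi|<\pi$. Almost everywhere on $\mathbb T$ we have $\bar K=c-Q$, and hence

$$\Phi=p^2(|K|^2+rK). \tag{7}$$

By (1), $|r|\le\sqrt\beta$ outside a set of $\omega_z$-measure $O(\sqrt\beta)$. Since conjugation is a contraction of $L_2(\omega_z)$, (7) gives

$$\int\log^2|\Phi/\Phi(z)|\,d\omega_z\le\int(\arg\Phi)^2d\omega_z\lesssim\sqrt\beta. \tag{8}$$

In particular, $|\arg\Phi(z)|\lesssim\beta^{1/4}$. At $z$ we have $K=2-h/p+O(\beta)$ and $|F|\le|\Phi|$, so $\Psi_{q,\tilde q}(z)=(1+O(\beta))\Phi(z)$. This proves (a) and the first comparison in (b).

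Let $d:=\|e^q-e^{\tilde q}\|_z=\int P_z|p|\,dW$. By the Cauchy–Schwarz inequality, $d^2\lesssim\operatorname{Re}F(z)$. In the other direction, (1) and (8) provide a set of $\omega_z$-measure at least $1/2$ on which $|r|\le1/2$, $|\Phi|\ge|\Phi(z)|/2$, and $|K|\lesssim|K(z)|$. On this set $W'=1+\operatorname{Re}r\ge1/2$, and (7) bounds $p^2$ from below. Consequently,

$$d^2\gtrsim\frac{|\Phi(z)|}{|K(z)|^2}=\frac{|p(z)h(z)|}{|K(z)|}\gtrsim|p(z)|\min(|p(z)|,|h(z)|).$$

This gives (c) and the rest of (b). □

Since $k(u,v)\le(u-v)\log(u/v)$, part (b) and (2) show that

$$D_z(q)\asymp\delta_z(q,q^\circ)\quad\text{if $q$ is regular at the good point }z. \tag{9}$$

Also, if $z$ is good and $D_z(q)\le\beta^2$, then $[e^q-\bar x]_z\lesssim\beta^2$ by (2). Hence

$$\text{every }q\in X_n(z,\beta^2)\text{ is tame at all points $O(1)$-close to }z. \tag{10}$$

The polynomial $q^\circ$ moves with $z$. The next lemma nevertheless measures $D_z(q)$ by a single analytic function, as long as the duality gap is small.

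**LEMMA 3.2.** *For $q\in\mathcal S_n$ and $\lambda>0$ put $f_q:=2qh_q-h_q^2+\eta^{-3}\lambda^2$. If $q$ is regular at a good point $z$ with $\Gamma_n(z)\le\lambda^2$, then*

$$|\arg f_q(z)|\le3\eta,\qquad C^{-1}|f_q(z)|\le D_z(q)^2+\lambda^2\le C|f_q(z)|.$$

*Proof.* Evaluate everything at $z$. Write $D=D_z(q)$, $h=h_q$, $h^*=h_{q^*}$, and $\Psi_0=2qh-h^2$. We claim that

$$\Psi_0=\Psi+O(\lambda D+\lambda^2),\qquad|\Psi|+\lambda^2\asymp D^2+\lambda^2,$$

where $\Psi$ is one of $\Psi_{q,q^\circ}$ and $\Psi_{q,q^*}$.

By (2), (6), and Lemma 3.1(c), $\min(|q^\circ|,|h^*|)\lesssim\lambda$. Since $\Psi_0-\Psi_{q,q^\circ}=2q^\circ h$, the claim holds if $|q^\circ|\lesssim\lambda$. Otherwise $\delta_z(q^*,q^\circ)\lesssim\lambda$. Then $|q^\circ h^*|\lesssim\lambda^2$, and

$$\Psi_0-\Psi_{q,q^*}=2(q-q^\circ)h^*+O(\lambda D+\lambda^2).$$

By Lemma 3.1(b),

$$|q^\circ h|\cdot|(q-q^\circ)h^*|=|q^\circ h^*|\cdot|(q-q^\circ)h|\lesssim\lambda^2D^2.$$

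So one of the two factors on the left is $O(\lambda D)$, which proves the claim. The error in the claim is at most $\eta(|\Psi|+\eta^{-3}\lambda^2)$, and the lemma follows from Lemma 3.1(a). □

**LEMMA 3.3.** *If $u\in\mathcal S_n$ is regular and $q\in\mathcal S_n$ is tame at a good point $z$, then $|u(z)h_q(z)|\lesssim1$ and $L_z(q)+I_z(e^q)\lesssim1$.*

*Proof.* Evaluate at $z$, and put $a:=u-q^\circ$ and $a':=q-q^\circ$. We first show that $|ah_q|\lesssim1$. This is clear if $|a|\le1$. Otherwise $u$ is tame, by Lemma 3.1(c). Lemma 3.1(b) then bounds $ah_u$, $a'h_q$, and $(a-a')(h_u-h_q)$. The numbers $ah_q$ and $a'h_u$ thus have bounded sum and bounded product, so both are bounded.

The case $u=q^*$ gives $|q^\circ h_q|\lesssim1$, and the first assertion follows. For the second, take $u=q$ and use (5) with $v=e^q$. □

It follows that for good $z$ and $0<\kappa\le\beta^2$, the set $X_n(z,\kappa)$ is compact. In the coordinate $h_q(z)$ it is a convex body with $0$ in its interior, and $D_z=\kappa$ on its boundary.

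## 4. Comparison of different degrees

**DEFINITION 4.1.** For $z\neq0$, let

$$A_n(z):=\max\big(1,\ \max\{|u(z)|\mid u\in\mathcal T_n,\ L_z(u)\le1\}\big),\qquad\tau_{m,n}(z):=\Big|\log\frac{A_n(z)}{A_m(z)}\Big|.$$

The numbers $A_n$ increase with $n$, and $\tau$ satisfies the triangle inequality. It replaces the quantity $|n-m|(1-|z|)$ of Fourier analysis.

**LEMMA 4.2.** *Let $z$ be good and $M\ge1$.*

(a) *If $u\in\mathcal T_n$ and $L_z(u)\le M$, then $|u(z)|\le2MA_n(z)$.*

(b) *If $v\in\mathcal F_n$ and $I_z(v)\le M$, then $\min(|h[v](z)|,1)\le CM/A_n(z)$.*

(c) *Every tame $q\in\mathcal S_n$ satisfies $|q(z)|\le CA_n(z)$ and $|h_q(z)|\le C/A_n(z)$.*

(d) *The set $X_n(z,\beta^2)$ contains $q$ and $q'$ with $|h_q(z)|\ge1/(CA_n(z))$ and $1+|q'(z)|\ge A_n(z)/C$.*

*Proof.* (a) By convexity, $L_z(u/2M)\le1$.

(b) We may assume $A_n(z)>1$. Put $\vartheta:=\beta^3/\max(M,|h[v](z)|)$ and $v':=\bar x+\vartheta(v-\bar x)$. Then $v'\ge\bar x/2$ and $I_z(v')\le2\beta^3$. Let $q$ minimize $\int P_z\,k(v',e^q)\,d\mu$ over $\mathcal T_n$. The optimality condition gives $q\in\mathcal S_n$ and $h_q(z)=h[v'](z)=\vartheta h[v](z)$. By (5), $I_z(e^q)\le I_z(v')$, so $q$ is tame.

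Next multiply an extremal polynomial for $A_n(z)$ by $\beta^3$, and let $u\in\mathcal S_n$ have the same value at $z$. Then $L_z(u)\le2\beta^3$, so $u$ is regular. Lemma 3.3 gives $\beta^3A_n(z)\,\vartheta|h[v](z)|\lesssim1$, which implies (b).

(c) This follows from (a), (b), and Lemma 3.3.

(d) Take $q$ with $D_z(q)=\beta^2$. By Lemma 3.1(b), $\beta^4\lesssim(|q(z)-q^\circ(z)|+1)|h_q(z)|$. Now apply (c) to each factor in turn, and take $q'$ to be $q$ or $q^\circ$. □

Write $z(\theta,y):=e^{i\theta-y}$, and call $y$ the *height* of this point. Define

$$B(\theta,y):=\{z(\theta',y')\mid|\theta'-\theta|\le2y,\ y/2\le y'\le2y\}.$$

Fix $y_*\le1/100$ with $2\pi/y_*$ an integer. Let $\Omega$ be the set of $\theta$ such that every point of $B(\theta,y)$ is good for all $y\le y_*$. When $\theta$ is understood, we write $D_y$, $\delta_y$, and $\tau_{m,n}(y)$ for the quantities at $z(\theta,y)$.

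The next proof uses a rational case of the factorization of generalized Nevanlinna functions [10].

**LEMMA 4.3.** *Let $\theta\in\Omega$, $y\le y_*$, $z\in B(\theta,y)$, $m\le n$, and $\tau:=\tau_{m,n}(z)$. Let $q\in\mathcal S_n$ and $\tilde q\in\mathcal S_m$ be distinct and tame at $z$. Then*

$$G:=(q-\tilde q)(h_q-h_{\tilde q})=UH,$$

*where $U$ is a Laurent polynomial, nonnegative on $\mathbb T$, and $H$ is analytic in the disc with $\operatorname{Re}H\ge0$ and $|H(z)|=1$. If $\nu$ is the measure representing $\operatorname{Re}H$, then*

$$\sigma:=(q-\tilde q)(e^q-e^{\tilde q})\mu=U\nu.$$

*On $\Delta:=\{z(\theta',y')\mid|\theta'-\theta|\le2y,\ |y'|\le2y\}$ we have*

$$\sup_\Delta\log^+|U|\le C+O(\tau),\qquad\int_{\Delta\cap\mathbb T}\log^+|U|\,d\omega_z\le C+O(\beta\tau). \tag{11}$$

*Proof.* By Lemma 2.1(a), $G=\mathcal H[\sigma]+\Pi$, where $\Pi$ is a Laurent polynomial, imaginary on $\mathbb T$. For $r<1$, the function $G_r(\zeta):=\mathcal H[\sigma](r\zeta)+\Pi(\zeta)$ has positive real part on $\mathbb T$. By the argument principle, the number of its zeros $a_i$ in the disc equals the order of its pole at $0$.

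Let $U_r$ be a positive multiple of $\prod(\zeta-a_i)(\zeta^{-1}-\bar a_i)$. Then $H_r:=G_r/U_r$ is analytic with positive real part, and we choose the multiple so that $|H_r(z)|=1$. A subsequential limit as $r\to1$ gives the factorization. By Lemma 2.1(a), $\mathcal H[\sigma-U\nu]$ is then a Laurent polynomial which is imaginary on $\mathbb T$. Hence $\sigma=U\nu$.

Choose $u\in\mathcal T_m$ with $L_z(u)\lesssim1$ and $|u(z)|=A_m(z)$, taking $u=1$ if $A_m(z)=1$. By Lemma 4.2(d), choose a tame $w\in\mathcal S_n$ with $|h_w(z)|\ge1/(CA_n(z))$. Then

$$U=\frac{(qh_w-\tilde qh_w)(uh_q-uh_{\tilde q})}{uh_w\cdot H}.$$

By Lemmas 3.3 and 4.2(c), Lemma 2.3 applies with $M=C$ to each of the five products in this formula. Since $|uh_w(z)|\ge e^{-\tau}/C$, Jensen's inequality for $uh_w$ and (1) for $1/H$ give

$$\int\log^+|U(\varphi_z(rt))|\,dt\le C+\tau\qquad(0<r<1).$$

Integrate in $r$ and use the symmetry $|U(1/\bar\zeta)|=|U(\zeta)|$. We find that the area mean of $\log^+|U|$ over the double of $\Delta$ is at most $C+O(\tau)$. Subharmonicity gives the first bound in (11).

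By regularity, $|q-\tilde q|\le1$ on $\mathbb T$ outside a set of $\omega_z$-measure $O(\beta)$. On that exceptional set we use the first bound. Elsewhere $|U|\le|(h_q-h_{\tilde q})/H|$, and by (1) the integral of $\log^+$ of this function is $O(1)$. This gives the second bound. □

We draw three consequences. The first is that $\tau$ contracts along a radius.

**LEMMA 4.4.** *There are an absolute constant $\alpha>0$ and a constant $C_*=C_*(\eta,\beta)$ such that, for $\theta\in\Omega$, $y'\le y\le y_*$, and $z\in B(\theta,y)$,*

$$\tau_{m,n}(y')\le C_*+O\big((y'/y)^\alpha\,\tau_{m,n}(z)\big).$$

*Proof.* Let $m\le n$ and $z':=z(\theta,y')$. Suppose first that $\rho y\le y'\le y$, where $\rho$ is an absolute constant to be chosen. Use Lemma 4.2(d) to take $q\in X_n(z',\beta^2)$ with $1+|q(z')|\ge A_n(z')/C$, and $\tilde q\in X_m(z',\beta^2)$ with $|h_{\tilde q}(z')|\ge1/(CA_m(z'))$. Both are tame at $z$ by (10).

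In the expansion of $G(z')$, the three terms other than $qh_{\tilde q}$ are bounded by Lemma 4.2(c). Hence

$$e^{\tau_{m,n}(z')}\le C(1+|G(z')|)\le C(1+|U(z')|),$$

where $U:=0$ if $q=\tilde q$.

Consider harmonic measure from $z'$ in the part of $\Delta$ inside the disc. It gives mass $O(y'/y)$ to the three sides off $\mathbb T$, and on $\mathbb T$ it is at most $O(y/y')\,\omega_z$. So (11) yields

$$\tau_{m,n}(z')\le C+O(y'/y+\beta y/y')\,\tau_{m,n}(z),$$

with an implied constant independent of $\rho$. Choose $\rho$, and then $\beta$, so small that the coefficient is at most $1/2$ when $y'=\rho y$. It is $O(1)$ throughout $[\rho y,y]$, and iteration proves the lemma. □

The second is that stationary points of nearby degrees merge along a radius once they are matched at one point.

**LEMMA 4.5.** *Let $\theta\in\Omega$, $y_1\le y\le y_*$, and $\tau_{m,n}(y)\le C_*+1$. Let $q\in\mathcal S_n$ and $\tilde q\in\mathcal S_m$ be tame at $z(\theta,y)$, and let one of them be regular at $z(\theta,y')$ for all $y'\in[y_1,y]$. If $h_q=h_{\tilde q}$ at $z_1:=z(\theta,y_1)$, then*

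$$\delta_{y'}(q,\tilde q)\le C(y'/y)^{1/2}\qquad(y_1\le y'\le y).$$

*Proof.* We may assume $m\le n$ and $q\ne\tilde q$. Apply Lemma 4.3 at $z=z(\theta,y)$. Since $H$ has no zeros, $U$ vanishes at $z_1$ and at $1/\bar z_1$. By (11) and the maximum principle, $U(t)\le C|t-z_1|^2/y^2$ on $\Delta\cap\mathbb T$.

Let $z':=z(\theta,y')$. We have $P_{z'}(t)|t-z_1|^2\lesssim y'$ and $\nu(\Delta)\lesssim y$. Therefore $\int_\Delta P_{z'}\,d\sigma\le Cy'/y$. Off $\Delta$ we have $P_{z'}\lesssim(y'/y)P_z$. Also,

$$(e^q-e^{\tilde q})^2\le(q-\tilde q)(e^q-e^{\tilde q})\max(e^q,e^{\tilde q}).$$

Thus $d:=\|e^q-e^{\tilde q}\|_{z'}$ satisfies $d\le C(y'/y)^{1/2}(1+d)^{1/2}+O(y'/y)$, and so $d\le C(y'/y)^{1/2}$. Finally, the derivative of $h_q-h_{\tilde q}$ at $z'$ is $O(d/y')$. Integrating from $z_1$ completes the proof. □

The third is that a positive gap between two degrees bounds their distance, even if the gap is observed at a point which is not good.

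**LEMMA 4.6.** *Let $\theta\in\Omega$, $y\le y_*$, $m\le n$, and $R\ge2$. If $\Gamma_{m,n}(\zeta)\ge1/R$ at a point $\zeta\neq0$ which is $R$-close to $z:=z(\theta,y)$, then $\tau_{m,n}(y)\le CR^2$.*

*Proof.* Let $u$ attain $E_m(\zeta)$, let $v$ attain $V_n(\zeta)$, and put $f:=u\,h[v]$. By (5), $|f(\zeta)|\ge1/R$. By Harnack's inequality, $L_{z'}(u)$ and $I_{z'}(v)$ are $O(R^2)$ for $z'\in B(\theta,y)$.

Let $\tau_0$ be the infimum of $\tau_{m,n}$ on $B(\theta,y)$. By Lemma 4.4 it suffices to bound $\tau_0$, so we may assume $\tau_0\ge C\log R$ with $C$ large. Since $A_n\ge e^{\tau_0}$ on $B(\theta,y)$, Lemma 4.2(a),(b) gives $|f|\le CR^4e^{-\tau_0}\le e^{-\tau_0/2}$ there.

Thus $|f\circ\varphi_z|\le e^{-\tau_0/2}$ on a disc of absolute radius about $0$. By Lemma 2.3, $|f\circ\varphi_z|\lesssim R^3$ on the circle of radius $R/(R+1)$. Since $|\varphi_z^{-1}(\zeta)|\le(R-1)/(R+1)$, the three circles theorem gives $\tau_0\lesssim R\log R$. □

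## 5. Stability and the selection of degrees

Throughout this section $0<\lambda\le\epsilon$, so constants $C$ can be absorbed in small powers of $1/\lambda$. Put $N:=90/\alpha$, which is an absolute constant, and define

$$\mathcal B(\theta;y_1,y_2):=\bigcup_{y_1\le y\le y_2}B(\theta,y),$$

$$\mathcal C(\theta;y_1,y_2):=\{z(\theta',y)\mid|\theta'-\theta|\le y,\ y_1\le y\le y_2\}.$$

A degree $n$ is *quiet* on $(\theta;y_1,y_2)$ if $\Gamma_n\le\lambda^2$ on $\mathcal B(\theta;y_1,y_2)$. An analytic function $f$ is *sectorial* there if $f\ne0$ and $|\arg f|\le3\eta$ on that set. For an interval $J$ of length $\ell$, let $z_J$ be the point at height $\ell$ over its midpoint.

**LEMMA 5.1.** *Let $f$ be analytic in the disc.*

(a) *If $f$ is sectorial on $(\theta;y_1,y_2)$, the oscillation of $\log|f|$ on $\mathcal C(\theta;y_1,y_2)$ is $O(\eta(1+\log(y_2/y_1)))$.*

(b) *Let $J$ have length $\ell$, and let $K>1$. Consider those $\theta\in J$ for which, for some $y\le\ell$, the function $f$ is sectorial on $(\theta;y,\ell)$ and $|f(z(\theta,y))/f(z_J)|\notin[1/K,K]$. They form a set of outer measure $O(\ell K^{-1/(8\eta)})$.*

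*Proof.* The interior gradient estimate for the harmonic function $\arg f$ gives $|\nabla\log f|\lesssim\eta/y$, and hence (a).

For (b), treat the two directions separately, using $g:=(f/|f(z_J)|)^{\pm1/(8\eta)}$. Then $|\arg g|<\pi/8$. By the Vitali covering lemma, it suffices to bound $\sum y_j$ for finitely many offending points $(\theta_j,y_j)$ with disjoint intervals $[\theta_j-y_j,\theta_j+y_j]$.

Let $\psi(\theta):=\min_j\max(y_j,|\theta-\theta_j|)$. The region $\psi(\theta)\le y\le\ell$ lies in $\bigcup_j\mathcal C(\theta_j;y_j,\ell)$. Apply Cauchy's theorem to $g$ on this region, in the variable $\theta+iy$. The top edge contributes $O(\ell)$, by (a). On the graph of $\psi$ we have $\operatorname{Re}(g\,(1+i\psi'))\gtrsim|g|$, because $|\psi'|\le1$.

For $|\theta-\theta_j|\le y_j/4$ we have $3y_j/4\le\psi(\theta)\le y_j$. There $|g|\gtrsim K^{1/(8\eta)}$, by the gradient estimate. Hence $K^{1/(8\eta)}\sum y_j\lesssim\ell$. □

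**LEMMA 5.2.** *Let $\theta\in\Omega$ and $\lambda^{N+2}y_2\le y_1\le y_2\le y_*$, and let $n$ be quiet on $(\theta;y_1,y_2)$. If $q\in\mathcal S_n$ has $D_z(q)\le\lambda^{0.4}$ at some $z\in\mathcal C(\theta;y_1,y_2)$, then for all $z'$ in that set,*

$$D_{z'}(q)\le\lambda^{-0.05}(D_z(q)+\lambda).$$

*Proof.* Move away from the height of $z$. As long as $D(q)\le\beta^2$, the function $f_q$ is sectorial, by (10) and Lemma 3.2. Lemma 5.1(a) then gives the stated bound with factor $C\lambda^{-O(\eta N)}$, which is at most $\lambda^{-0.05}$. The resulting bound is less than $\beta^2$, so by continuity it holds at every height. □

Over an unlimited range of heights, a similar bound holds on all but a small set of radii.

**DEFINITION 5.3.** Let $\ell\le y_*$. A point $\theta\in\Omega$ is *$(\ell,n)$-stable* at level $\lambda$ if the following holds whenever $n$ is quiet on $(\theta;y_1,\ell)$: each $q\in\mathcal S_n$ with $D_y(q)\le\lambda^{0.8}$ for some $y\in[y_1,\ell]$ has $D_y(q)\le\lambda^{0.6}$ for all $y\in[y_1,\ell]$.

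**LEMMA 5.4.** *In an interval $J$ of length $\ell$, the points of $\Omega$ which are not $(\ell,n)$-stable have outer measure at most $\lambda^{30}\ell$.*

*Proof.* We may assume that $J$ meets $\Omega$, so that $z_J$ is good. Put $X:=X_n(z_J,\lambda^{0.7})$ and $u_0:=q^\circ_{n,z_J}$. For $q,\tilde q\in X$, Lemmas 3.1(b) and 4.2(c) give, at $z_J$,

$$|h_q|\le C/A_n,\qquad\delta(q,\tilde q)^2\le CA_n|h_q-h_{\tilde q}|.$$

So $X$ has nested $\lambda^j$-nets $\mathcal N_j$ for $\delta_{z_J}$, $j\ge1$, which contain $u_0$ and have at most $C\lambda^{-4j}$ elements.

Apply Lemma 5.1(b) to $f_{u_0}$ with $K=\lambda^{-1/100}$. Apply it also to $\Psi_{q,\tilde q}$, for all distinct $q,\tilde q\in\mathcal N_j$, with $K=\lambda^{-j/100}$. The exceptional sets have total outer measure at most

$$C\ell\sum_{j\ge1}\lambda^{-8j+j/(800\eta)}\le\lambda^{30}\ell.$$

Take $\theta\in J\cap\Omega$ outside them, and let $n$ be quiet on $(\theta;y_1,\ell)$.

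Suppose that $y\in[y_1,\ell]$ and that $D\le\beta^2$ on $X$ at all heights in $[y,\ell]$. By Lemma 5.2 this holds for $y=\ell$. All the functions just listed are then sectorial on $(\theta;y,\ell)$. Hence $D_y(u_0)\le\lambda^{0.9}$, and on $\mathcal N_j$ the metrics $\delta_y$ and $\delta_{z_J}$ differ by a factor of at most $\lambda^{-j/100}$.

Given $q\in X$, let $u_j$ be a nearest point of $\mathcal N_j$. Then

$$\delta_y(q,u_1)\le\sum_{j\ge1}\delta_y(u_j,u_{j+1})\le\sum_{j\ge1}2\lambda^{j-(j+1)/100}\le\lambda^{0.9}.$$

Comparing $u_1$ with $u_0$ and using (9), we obtain

$$D_y\le\lambda^{0.6}\ \text{ on }X,\qquad D_y>\lambda^{0.8}\ \text{ on }\partial X. \tag{12}$$

Since $X$ is compact and $\lambda^{0.6}<\beta^2$, continuity shows that our supposition, and with it (12), holds for every $y\in[y_1,\ell]$.

For each such $y$, the set $X_n(z(\theta,y),\lambda^{0.8})$ is connected, contains $u_0$, and misses $\partial X$. It therefore lies in $X$, and (12) gives stability. □

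We cannot discard the unstable points for every degree. The next result shows that a few degrees suffice. This is where the subharmonicity of the gap is used.

**PROPOSITION 5.5.** *Let $n_0<n_1$ and $E_{n_0}(0)\le1$. Outside a set of angles of measure $O(\lambda^4)$, each $\theta\in\Omega$ has the following property. If $y\le y_*$, $n\in[n_0,n_1]$, and $\Gamma_n>\lambda^4$ somewhere in $B(\theta,y)$, then there are $m\in[n_0,n_1]$ and $\ell\in[y,y_*]$ such that $\theta$ is $(\ell,m)$-stable and $\tau_{m,n}(y)\le\lambda^{-80}$.*

*Proof.* Put $\kappa:=\lambda^4/4$ and $R:=\lambda^{-13}$. Let $(\Theta_s,Y_s)$ be planar Brownian motion, started at height $3y_*$ with $\Theta_0$ uniform modulo $2\pi$, and stopped at height $0$. Write $\zeta_s:=z(\Theta_s,Y_s)$, and let $\Theta$ be the exit angle.

*Step 1: a random list of degrees.* The list starts as $\{n_0,n_1\}$. A pair $a<b$ of consecutive listed degrees is *live* until the first time that $\Gamma_{a,b}(\zeta_s)\ge\kappa$, and *dead* afterwards. We add to the list a degree $n$ strictly inside a live pair $(a,b)$ as soon as

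$$\Gamma_n(\zeta_s)\ge2\kappa,\qquad\Gamma_{a,n}(\zeta_s)\le\kappa,\qquad\Gamma_{n,b}(\zeta_s)\le\kappa.$$

The pair is then replaced by $(a,n)$ and $(n,b)$. If several degrees qualify at once, we add the least and test again.

Let $Z_s$ be the sum of $\kappa-\Gamma_{a,b}(\zeta_s)$ over live pairs. It is nonnegative. Between additions it is a local supermartingale, because each term is superharmonic and is removed only on reaching zero. By (4), an addition changes $Z$ by $\kappa-\Gamma_n\le-\kappa$. Since $-\Gamma_{n_0,n_1}\le E_{n_0}$, we have $\mathbb EZ_0\le\kappa+E_{n_0}(0)\le2$. So the expected number of additions is at most $2/\kappa$.

*Step 2: discarding paths.* Call the start, each addition, and each death an *event*. Say that the path *fails* if either of the following happens for an event at some time $T$.

(i) After $T$, the path leaves the disc of radius $RY_T$ about $(\Theta_T,Y_T)$.

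(ii) A degree $m$ is listed at time $T$, and $\Theta$ lies in $\Omega$ but is not $(\ell,m)$-stable. Here $\ell$ is the least number of the form $2^{-j}y_*$ which is at least $\min(y_*,4RY_T)$.

In (ii) we replace the countably many unstable sets by measurable hulls.

By the strong Markov property, (i) has conditional probability $O(1/R)$. The exit density is at most $1/Y_T$, so by Lemma 5.4, (ii) without (i) has conditional probability $O(R\lambda^{30})$. The expected number of events is $O(\lambda^{-4})$. Failure therefore has probability $O(\lambda^9)$.

Modulo $2\pi$, the angle $\Theta$ is uniform and independent of the increments of the path. So outside a set of $\theta$ of measure $O(\lambda^4)$, the probability of failure given $\Theta=\theta$ is at most $\lambda^5$.

*Step 3: the conclusion.* Fix such a $\theta\in\Omega$, and let $\Gamma_n(z)>\lambda^4$ with $z\in B(\theta,y)$. Let $s$ be the first time the path reaches the height of $z$. The displacement $\Theta-\Theta_s$ is a Cauchy variable of scale comparable to $y$. Hence, given $\Theta=\theta$, the point $\zeta_s$ lies within $\lambda^4y$ of $z$ with probability $\gtrsim\lambda^4$.

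We can thus fix a path which does this, exits at $\theta$, and does not fail. The three terms of $\Gamma_n(z)$ are each at most $\epsilon^2$, so Harnack's inequality gives $\Gamma_n(\zeta_s)\ge2\kappa$. By (i) and (ii), every degree $m$ listed by time $s$ has an associated $\ell\ge y$ for which $\theta$ is $(\ell,m)$-stable. It remains to find such an $m$ near $n$.

If $n$ is listed, take $m=n$. If $n$ is inside a live pair $(a,b)$, then $\Gamma_{a,n}(\zeta_s)>\kappa$ or $\Gamma_{n,b}(\zeta_s)>\kappa$. Lemma 4.6 then gives $\tau_{m,n}(y)\le C\kappa^{-2}$ for $m=a$ or $m=b$.

Finally, suppose that $n$ is inside a pair $(a,b)$ which died at time $T\le s$. By (i),

$$|\Theta_T-\theta|\le RY_T,\qquad y\lesssim RY_T,\qquad Y_T\lesssim Ry_*.$$

Let $y'$ be the point of $[y,y_*]$ nearest to $Y_T$. Then $\zeta_T$ is $O(R^3)$-close to $z(\theta,y')$, and Lemma 4.6 gives $\tau_{a,b}(y')\le CR^6$. By Lemma 4.4, $\tau_{a,n}(y)\le\tau_{a,b}(y)\le\lambda^{-80}$. □

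## 6. Convergence for the algebraic and trigonometric moment problems

We need one more lemma, which transfers a stationary point from one degree to another.

**LEMMA 6.1.** *Let $\theta\in\Omega$, $\lambda\le\epsilon$, $y_3\le y_*$, and $y_1\le y_4:=\lambda^2y_3$, and write $z_i:=z(\theta,y_i)$. Let $m$ and $n$, in either order, be quiet on $(\theta;y_4,y_3)$, with $\tau_{m,n}(y_3)\le C_*+1$. Let $q\in\mathcal S_n$ be regular on the radius between $z_1$ and $z_4$, with $D_{y_4}(q)\le\kappa$, where $\lambda\le\kappa\le\lambda^{1/2}$. Then some $\tilde q\in\mathcal S_m$ satisfies*

$$D_{y_4}(\tilde q)\le C\kappa,\qquad h_{\tilde q}(z_1)=h_q(z_1),\qquad\delta_{y_1}(q,\tilde q)\le C\lambda.$$

*Proof.* Put $X:=X_m(z_4,C'\kappa)$ and $X':=X_n(z_4,\kappa)$, where $C'$ is to be chosen. By Lemma 5.2, all their members are tame on the radius between $z_4$ and $z_3$. By Lemma 4.5, $\delta_{y_4}(q^\circ_{m,z_4},q^\circ_{n,z_4})\le C\lambda$.

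Consider the closed curves

$$\partial X\ni\tilde q\longmapsto h_{\tilde q}(z)-h_u(z).$$

First keep $z=z_4$ and move $u$ within $X'$ from $q^\circ_{n,z_4}$ to $q$. Then keep $u=q$ and move $z$ along the radius to $z_1$.

If one of these curves passed through $0$, Lemma 4.5 would give $\delta_{y_4}(u,\tilde q)\le C\lambda$ for some $\tilde q\in\partial X$. By (9) we would then have $D_{y_4}(\tilde q)\le C\kappa$, which is false if $C'$ is large enough. The first curve bounds a convex body with $0$ in its interior, so it winds around $0$. Hence the last curve does too, and $h_{\tilde q}(z_1)=h_q(z_1)$ for some $\tilde q\in X$. Lemma 4.5 gives the final estimate. □

**PROPOSITION 6.2.** *For $\theta\in\Omega$ outside a set of measure $O(\epsilon^4)$,*

$$\limsup_n|x_n(e^{i\theta})-1|\lesssim\epsilon^{1/2}.$$

*Proof.* Partition the angles into intervals $J$ of length $y_*$. By Lemma 2.4, choose $n_0$ so that $E_{n_0}(0)\le1$ and $\sum_{n\ge n_0}D_{z_J}(q_n)^2\le\epsilon^2$ for every $J$. Fix $n_1>n_0$.

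For each level $\lambda_j:=\epsilon^{2^j}$, $j\ge0$, discard the exceptional set of Proposition 5.5. From each $J$ also discard the points which are not $(y_*,n)$-stable at level $\lambda_j$ for some $n\ge n_0$ with $D_{z_J}(q_n)>\lambda_j^2$. There are at most $\lambda_j^{-4}$ such $n$. By Lemma 5.4, the total measure discarded is $O(\epsilon^4)$.

Fix a remaining $\theta\in J\cap\Omega$ and a degree $n\in[n_0,n_1]$. Say that $m\in[n_0,n_1]$ is *attached at $y$* if $\tau_{m,n}(y')\le C_*+1$ for all $y'\le y$. In particular, $n$ itself is always attached. Put

$$g(y):=\max\Big(D_{z_J}(q_n),\ \sup\{\Gamma_m(z)^{1/2}\mid m\text{ attached at }y,\ z\in\mathcal B(\theta;y,y_*)\}\Big).$$

Then $g\le\epsilon$, and $g$ can only increase as $y$ decreases. Fix $y_0>0$. We prove by downward induction on $j$ that

$$g(y)\le\lambda_j\quad\Longrightarrow\quad D_y(q_n)\le\lambda_j^{1/2}\qquad(y_0\le y\le y_*). \tag{13}$$

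For large $j$ this is Lemma 5.2. Assume (13) for $j+1$, write $\lambda:=\lambda_j$, and suppose that (13) fails for $j$. By Lemma 5.2, $D_{y_*}(q_n)<\lambda^{1/2}$. Let $y_1$ be the largest height with $D_{y_1}(q_n)=\lambda^{1/2}$. Then $\lambda^2<g(y_1)\le\lambda$. Define

$$y_2:=\sup\{y\le y_*\mid g(y)>\lambda^2\},\qquad y_3:=\lambda^Ny_2,\qquad y_4:=\lambda^2y_3.$$

If $y_2<y_*$, then $D_{y_2}(q_n)\le\lambda$ by the induction hypothesis and continuity. If $y_2=y_*$, we use $D_{z_J}(q_n)\le\lambda$ instead. In either case Lemma 5.2 gives $D_y(q_n)\le\lambda^{0.9}$ for $\max(y_1,y_4)\le y\le y_2$. Hence $y_1<y_4$ and $D_{y_4}(q_n)\le\lambda^{0.9}$.

We claim that there are $m\in[n_0,n_1]$ and $\ell\ge y_2/2$ such that $\theta$ is $(\ell,m)$-stable and $\tau_{m,n}(y_2/2)\lesssim\lambda^{-80}$. We know that $g(y_2/2)>\lambda^2$. If $D_{z_J}(q_n)>\lambda^2$, take $m=n$ and $\ell=y_*$. Otherwise some degree attached at $y_2/2$ has gap exceeding $\lambda^4$ in $\mathcal B(\theta;y_2/2,y_*)$. Applying Proposition 5.5 to that degree, and then Lemma 4.4 and the triangle inequality, proves the claim.

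Since $\alpha N=90$, Lemma 4.4 shows that $m$ is attached at $y_3$, and hence at $y_1$. As $g(y_1)\le\lambda$, both $m$ and $n$ are quiet on the whole of $(\theta;y_1,y_*)$.

We now use Lemma 6.1 twice, with $z_1:=z(\theta,y_1)$. Applied to $q_n$, it gives $\tilde q\in\mathcal S_m$ with $D_{y_4}(\tilde q)\le\lambda^{0.8}$ and $\delta_{y_1}(q_n,\tilde q)\le C\lambda$. By stability, $D_{y_1}(\tilde q)\le\lambda^{0.6}$.

Stability also gives $D_y(q^\circ_{m,z_1})\le\lambda^{0.6}$ for all $y\in[y_1,\ell]$. So Lemma 6.1 applies to $q^\circ_{m,z_1}$, with the degrees interchanged. The member of $\mathcal S_n$ that it produces has $h(z_1)=0$, and is therefore $q^\circ_{n,z_1}$. Thus

$$D_{y_1}(q_n)\lesssim\delta_{y_1}(q_n,\tilde q)+\delta_{y_1}(\tilde q,q^\circ_{m,z_1})+\delta_{y_1}(q^\circ_{m,z_1},q^\circ_{n,z_1})\le C\lambda^{0.6}.$$

This contradicts $D_{y_1}(q_n)=\lambda^{1/2}$, and (13) is proved.

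Take $j=0$ and let $y_0\to0$. We obtain $\|x_n-1\|_{z(\theta,y)}\lesssim\epsilon^{1/2}$ for all $y\le y_*$. Since $x_n$ is continuous and these points are good, $|x_n(e^{i\theta})-1|\lesssim\epsilon^{1/2}$. The subset of $\Omega$ where this bound fails for some $n\in[n_0,n_1]$ therefore has measure $O(\epsilon^4)$, uniformly in $n_1$. Let $n_1\to\infty$. □

**THEOREM 6.3.** *Let $\mu$ be any finite Borel measure on $\mathbb T$ or $[0,1]$, and let $0\le\bar x\in L_1(\mu)$ satisfy $I(\bar x)<\infty$. Then the best entropy estimates satisfy*

(a) *$x_n\to\bar x$ Lebesgue-almost everywhere on $\{\bar x\mu'>0\}$;*

(b) *$x_n\to0$ $\mu$-almost everywhere outside the support of $\bar x\mu$.*

*Proof.* Consider first the circle. In (a) we may assume that $\bar x\mu$ has infinite support, since otherwise the set in question is null. Replacing $(\mu,\bar x)$ by $(a\mu,b\bar x)$, for constants $a,b>0$, replaces $x_n$ by $bx_n$.

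Fix $M>1$, and let $S_M$ be the set where both $\mu'$ and $\bar x$ lie in $[1/M,M]$. Choose $O_M(\epsilon^{-2})$ pairs $(a,b)$ such that each point of $S_M$ has $|a\mu'-1|<\epsilon/2$ and $|b\bar x-1|<\epsilon/2$ for one of them. By Fatou's theorem on nontangential limits, almost every such point belongs to the set $\Omega$ for $(a\mu,b\bar x)$ once $y_*$ is small enough.

These sets increase as $y_*\to0$, and the bounds in Proposition 6.2 do not depend on $y_*$. Hence $\limsup|x_n/\bar x-1|\lesssim\epsilon^{1/2}$ on $S_M$ outside a set of measure $O_M(\epsilon^2)$. Letting $\epsilon\to0$ and then $M\to\infty$ proves (a).

For (b), let $t_0$ lie outside the support, and put $p(t):=(1+\operatorname{Re}\bar t_0t)/2$. On a small arc $J$ about $t_0$, the minimum of $p$ exceeds its maximum on the support. The constraint $\int p^nx_n\,d\mu=\int p^n\bar x\,d\mu$ then shows that $\int_Jx_n\,d\mu$ decays geometrically. Thus $\sum x_n<\infty$ $\mu$-almost everywhere on $J$.

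For the interval, substitute $s=(1+\cos\theta)/2$, and lift $\mu$ and $\bar x$ to an even measure and an even density on $\mathbb T$. By uniqueness, the trigonometric estimates are even. The even trigonometric polynomials of degree at most $n$ are exactly the lifts of the algebraic ones. So these estimates are the lifts of the algebraic estimates, and the result follows. □

**COROLLARY 6.4.** *Suppose that $\mu$ is absolutely continuous, that $I(\bar x)<\infty$, and that $\bar x>0$ $\mu$-almost everywhere on the support of $\bar x\mu$. Then $x_n\to\bar x$ $\mu$-almost everywhere.*

*Note.* Borwein and Lewis remark that they have no a priori way to bound the sequence $(x_n)$ [4, § 3, Note 4]. Theorem 6.3 supplies a pointwise bound: finite entropy implies $\sup_nx_n<\infty$ almost everywhere on $\{\bar x\mu'>0\}$. The next section shows that integrability alone does not.

## 7. Divergence without finite entropy

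Now let $d\mu=dt$ on $\mathbb T$, and write $|Y|$ for the measure of a set $Y$. For every nonzero $0\le\bar x\in L_1$, the function $\int(e^q-\bar xq)\,dt$ is coercive on $\mathcal T_n$. So $(\mathrm P_n)$ still has a solution $x_n[\bar x]$, which is the unique feasible function $e^q$ with $q\in\mathcal T_n$. By the inverse function theorem, it depends continuously, in the uniform norm, on the moments of $\bar x$.

For $b>0$ put

$$Z(b):=\int_{\mathbb T}e^{b\operatorname{Re}u}\,du,\qquad\varrho(b):=Z'(b)/Z(b).$$

The function $\varrho$ increases from $0$ to $1$. It satisfies $\varrho(b)\sim b/2$ as $b\to0$, and $b(1-\varrho(b))\to1/2$ as $b\to\infty$. We shall use Fejér's lemma: for continuous $g$ on $\mathbb T^2$ and measurable $Y$,

$$\int_Yg(t,t^n)\,dt\to\int_Y\int_{\mathbb T}g(t,u)\,du\,dt. \tag{14}$$

The following lemma lets us prescribe an estimate first and then find a density which produces it.

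**LEMMA 7.1.** *Let $M$ and $b$ be smooth positive functions on $\mathbb T$, and let $B$ be an outer function with $|B|=b$. Let $F$ be analytic in the disc and continuous on its closure, with $F(0)=0$. Suppose that*

$$w:=\varrho(b)-\frac F{Mb}$$

*satisfies $|w|<1$ on $\mathbb T$, and put $a:=\bar wB/b$. Then for large $n$ there are smooth positive functions $M_n$ such that, uniformly as $n\to\infty$,*

$$M_n(t)=M(t)P_{a(t)}(t^n)+o(1),\qquad x_n[M_n](t)=M(t)\frac{e^{\operatorname{Re}(\overline{B(t)}t^n)}}{Z(b(t))}+o(1).$$

*Proof.* On $\mathbb T^2$ consider the continuous real functions

$$q(t,u):=\log\frac{M(t)}{Z(b(t))}+\operatorname{Re}(\overline{B(t)}u),\qquad p(t,u):=e^{q(t,u)}-M(t)P_{a(t)}(u).$$

Expand $p$ in powers of $u$. The constant term vanishes. The coefficient of $u$ is $M(\varrho(b)-w)\bar B/b=F/B$, which involves only positive powers of $t$.

Let $\hat q$ and $\hat p$ be Fejér means of $q$ and $p$, of some fixed order. For large $n$, the polynomial $\hat p(t,t^n)$ is orthogonal to $\mathcal T_n$. Also $\hat q(t,t^n)\in\mathcal T_n$, because $B$ is analytic. Put

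$$M_n(t):=e^{\hat q(t,t^n)}-\hat p(t,t^n).$$

This is positive if the order of the means is large, and its $n$th estimate is exactly $e^{\hat q(t,t^n)}$. Let the order tend to infinity sufficiently slowly with $n$. □

**THEOREM 7.2.** *For arc length on $\mathbb T$, there is a dense $G_\delta$ subset of the nonnegative cone of $L_1$ whose members satisfy, almost everywhere,*

$$\bar x>0,\qquad\liminf_nx_n=0,\qquad\limsup_nx_n=\infty.$$

*Proof.* For an integer $K\ge2$, let $O_K$ consist of those $\bar x$ for which each of the sets

$$\{\bar x>0\},\qquad\Big\{\sup_{n\ge K}x_n>K\Big\},\qquad\Big\{\inf_{n\ge K}x_n<1/K\Big\}$$

has measure greater than $1-1/K$. Finitely many $n$ suffice to witness this, so $O_K$ is open in the cone. By Baire's theorem, it is enough to approximate a given smooth $M_0>0$ by members of $O_K$. We do this by perturbing $M_0$ many times, with the substantial changes confined to one small set.

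*Step 1: preparation.* Fix $0<\vartheta<1/(6K)$ and a large integer $\nu$. For $1\le r\le3$, let $J(r)$ be the union of the open arcs of measure $r\vartheta/\nu$ centered at the $\nu$th roots of unity. Choose a smooth $0\le\chi\le1$, equal to $1$ on $J(1)$, with support in $J(2)$. Choose $K'$ so that $b\varrho(b)\ge K'$ implies, everywhere on $\mathbb T$,

$$M_0e^b/Z(b)>2K,\qquad M_0e^{-b}/Z(b)<1/(2K). \tag{15}$$

Given $t_0\notin J(2)$, place identical bumps on the $\lfloor\nu/4\rfloor$ nearest arcs of $J(1)$ on one side of $t_0$, and their negatives on the other side. This gives a smooth real $f$ of mean zero, supported in $J(1)$, with

$$f^2\le M_0/4,\qquad|\mathcal H[f](t_0)|\gtrsim\vartheta(\min M_0)^{1/2}\log\nu.$$

Here $\mathcal H[f]$ abbreviates $\mathcal H[f\,dt]$. Take $\nu$ large. By compactness, we can then partition $\mathbb T\setminus J(3)$ into finitely many measurable pieces $Y_f$, with $|\mathcal H[f]|^2>K'M_0$ on $Y_f$.

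*Step 2: one perturbation.* Fix one of these $f$, numbers $2\le r<r'<3$, and a small $\varepsilon>0$. Suppose that $M$ is smooth and positive, and is sufficiently close to $M_0$ both weak-star as a measure and uniformly off $J(r)$. Put

$$c:=\frac{\int\chi M_0}{\int\chi M},\qquad F:=-\mathcal H[f]^2-\tfrac14\mathcal H[\chi(cM-M_0)].$$

Then $F(0)=0$. Since $c$ is near $1$, everywhere on $\mathbb T$ we have

$$\operatorname{Re}F\ge-f^2+\tfrac14\chi M_0-\tfrac14c\chi M\ge-M/3.$$

For a large constant $b$, the function $w$ of Lemma 7.1 therefore satisfies

$$|w|^2=1-\frac{1+2\operatorname{Re}F/M+o(1)}b<1.$$

Off $J(r)$ the function $\mathcal H[f]$ is imaginary, and the second term of $F$ is uniformly small by weak-star closeness. We may thus assume that $\big|F/M-|\mathcal H[f]|^2/M_0\big|\le\varepsilon$ there. Define a smooth function $b_0\gtrsim\sqrt\varepsilon$ by

$$b_0\varrho(b_0)=|\mathcal H[f]|^2/M_0+\varepsilon.$$

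Off $J(r)$, every $b\ge b_0$ gives $|w|\le\varrho(b)+\varepsilon/b$. This is less than $1$, because $b(1-\varrho(b))\gtrsim\min(b,1)$. The choice $b=b_0$ gives $|w|\le2\varepsilon/b_0\lesssim\sqrt\varepsilon$.

So take a smooth $b\ge b_0$ which equals $b_0$ off $J(r')$ and a large constant on $J(r)$. Lemma 7.1 applies. For large $n$ the resulting functions $M_n$ have three properties.

(i) They converge to $M$ weak-star, by (14).

(ii) Off $J(r')$ we have $M_n=(1+O(\sqrt\varepsilon))M+o(1)$.

(iii) There is $p_0>0$, depending only on $M_0$, $K$, and the finite family of functions $f$, such that for each measurable $Y\subset Y_f$, both $\{x_n[M_n]>K\}$ and $\{x_n[M_n]<1/K\}$ meet $Y$ in measure at least $p_0|Y|-o(1)$.

To see (iii), note that $b=b_0$ on $Y_f$, where it satisfies (15) and is bounded independently of $M$ and $\varepsilon$. Hence the two inequalities hold whenever $\overline{B(t)}t^n/b(t)$ lies in fixed arcs about $1$ and $-1$, respectively. Now apply (14).

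*Step 3: iteration.* Let $L$ be the number of pieces, and choose $j$ with $L(1-p_0)^j<1/(2K)$. Starting from $M_0$, perform Step 2 a total of $j$ times for each piece, using an increasing sequence of radii in $[2,3)$. Each time, apply (iii) to the part of $Y_f$ where no previously chosen estimate exceeds $K$, and to the part where none is below $1/K$.

By (i), the finitely many previously chosen estimates change as little as we please. So after $i$ steps for a piece, both of these parts have measure less than $(1-p_0)^i$, and they continue to do so. The number of steps is fixed in advance. By (i), (ii), and induction, the function obtained at each step can therefore be made as close to $M_0$ as the next step requires.

The final function $M$ belongs to $O_K$, because $|J(3)|<1/(2K)$. It is arbitrarily close to $M_0$ off $J(3)$, and its total mass is arbitrarily close to that of $M_0$. We can thus arrange that

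$$\|M-M_0\|_1\le2\int_{J(3)}M_0\,dt+\vartheta\le(6\max M_0+1)\vartheta.$$

Since $\vartheta$ was arbitrary, $O_K$ is dense. □

*Notes.* (1) By Theorem 6.3, all the densities in Theorem 7.2 have infinite entropy. We do not claim that $L\log L$ is the largest integrability class in which convergence holds.

(2) For densities of finite entropy and Lebesgue reference measure, the only set left undecided is the part of the support on which $\bar x$ vanishes. The estimates tend to zero there in $L_1$, by [4], but we do not know whether they do so almost everywhere.

## REFERENCES

[1] A. R. BARRON AND C.-H. SHEU, *Approximation of density functions by sequences of exponential families*, Ann. Statist., 19 (1991), pp. 1347–1369.

[2] R. BESSONOV AND S. DENISOV, *Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials*, J. Funct. Anal., 280 (2021), 109002.

[3] R. BESSONOV AND A. NICOLAU, *From local to global asymptotic behaviour of orthogonal polynomials*, arXiv:2606.04640, 2026.

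[4] J. M. BORWEIN AND A. S. LEWIS, *Convergence of best entropy estimates*, SIAM J. Optim., 1 (1991), pp. 191–205.

[5] ———, *On the convergence of moment problems*, Trans. Amer. Math. Soc., 325 (1991), pp. 249–271.

[6] S. V. BREIMESSER AND D. B. PEARSON, *Asymptotic value distribution for solutions of the Schrödinger equation*, Math. Phys. Anal. Geom., 3 (2000), pp. 385–403.

[7] L. CARLESON, *On convergence and growth of partial sums of Fourier series*, Acta Math., 116 (1966), pp. 135–157.

[8] I. CSISZÁR, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab., 3 (1975), pp. 146–158.

[9] S. A. DENISOV, *Pointwise behavior of SU(1,1) nonlinear Fourier transform*, arXiv:2605.25108, 2026.

[10] A. DIJKSMA, H. LANGER, A. LUGER, AND YU. SHONDIN, *A factorization result for generalized Nevanlinna functions of the class $N_\kappa$*, Integral Equations Operator Theory, 36 (2000), pp. 121–125.

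[11] C. FEFFERMAN, *Pointwise convergence of Fourier series*, Ann. of Math., 98 (1973), pp. 551–571.

[12] J. B. GARNETT, *Bounded Analytic Functions*, Academic Press, New York, 1981.

[13] A. N. KOLMOGOROV, *Une série de Fourier–Lebesgue divergente presque partout*, Fund. Math., 4 (1923), pp. 324–328.

[14] M. LACEY AND C. THIELE, *A proof of boundedness of the Carleson operator*, Math. Res. Lett., 7 (2000), pp. 361–370.

[15] A. LOTFI, M. MIREK, AND R. K. YU, *A remark on Kolmogorov's theorem*, arXiv:2606.15738, 2026.

[16] L. R. MEAD AND N. PAPANICOLAOU, *Maximum entropy in the problem of moments*, J. Math. Phys., 25 (1984), pp. 2404–2417.

[17] C. MUSCALU, T. TAO, AND C. THIELE, *A Carleson theorem for a Cantor group model of the scattering transform*, Nonlinearity, 16 (2003), pp. 219–246.

[18] OPENAI, *Almost-everywhere Fourier convergence in L log L*, preprint, github.com/openai/math, 2026.

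[19] A. POLTORATSKI, *Pointwise convergence of the non-linear Fourier transform*, arXiv:2103.13349.

[20] C. REMLING, *The absolutely continuous spectrum of Jacobi matrices*, Ann. of Math., 174 (2011), pp. 125–171.

[21] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
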